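\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\<{\langle}
\def\>{\rangle}
\def\e{\varepsilon}
\def\la{\lambda}
\def\de{\delta}
\def\ga{\gamma}
\def\rk{\operatorname{rank}}
\def\tr{\operatorname{tr}}
\def\diag{\operatorname{diag}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Sharp approximation ratios in entrywise $\ell_p$ low-rank approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Entrywise $\ell_p$ low-rank approximation is principal component analysis with the squared loss replaced by the $\ell_p$ loss. For $p>2$ and unrestricted rank we determine its best polynomial-time approximation ratio up to an additive absolute constant: it is $p/e+O(1)$, and it is $1+\Theta(p-2)$ as $p\to2$. If the output may have $r$ extra units of rank, the ratio drops to $p/(e\sqrt{r+1})+O(\sqrt p)$, and we prove a corresponding NP-hardness bound for the first term.
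\end{abstract}

\section{Introduction}

We study how well an efficient algorithm can fit a low-rank model to a data matrix in the $\ell_p$ loss. Given $A\in\R^{n\times d}$ and an integer $k$, the problem is to come close to
\begin{equation}\label{1.1}
\sigma_k(A):=\min_{\rk B\le k}\|A-B\|_p,\qquad \|Z\|_p:=\Big(\sum_{i,j}|Z_{ij}|^p\Big)^{1/p}.
\end{equation}
For $p=2$ it is solved by the singular value decomposition (SVD). Larger $p$ is used when large errors in individual entries matter. See \cite{CGK}, \cite{BBB}, and \cite{WY} for applications and history. Throughout the paper $2<p<\infty$, $N:=n+d$, and $k$ is a part of the input.

We say that an algorithm has {\it ratio $\alpha$ with slack $r$} if, with probability at least $9/10$, it outputs $\hat B$ such that
$$
\rk\hat B\le k+r,\qquad \|A-\hat B\|_p\le\alpha\,\sigma_k(A).
$$
When slack is not mentioned, $r=0$. Running time is counted in real arithmetic, with powers, Gaussian samples, and SVDs as available operations. We do not track round-off errors. The letters $C,c$ denote positive absolute constants, which may change from line to line. For a standard Gaussian variable $g$ denote $\ga_p:=(\E|g|^p)^{1/p}$. It is well known that
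$$
p/e\le\ga_p^2\le p-1,\qquad \ga_p^2=p/e+O(1),\qquad \ga_p^2-1\ge c(p-2).
$$

The first guarantee for $p>2$ and arbitrary $k$ was proved in \cite{CGK}.

\begin{Theorem}[\cite{CGK}]\label{T0} For every fixed $p$ there is a polynomial-time algorithm with ratio $(k\log N)^{O(p)}$.
\end{Theorem}

The bounds of \cite{CGK} were improved in \cite{DWZ}, but they remain polynomial in $k$. Ratios independent of $k$ have been obtained in two ways. One way is to spend time exponential in $k$. This gives a constant ratio \cite{BBB} and, for even $p$, an approximation scheme for every fixed $k$ \cite{ABH}. The other way is to raise the rank. Ratio $1+\e$ is obtained in \cite{WY} with rank $\tilde O(k^{p/2-2/p+1}\e^{-1-2/p}\log d)$.

On the side of lower bounds, it is proved in \cite{BBB} that ratios below $\ga_p\approx\sqrt{p/e}$ are hard to achieve for $p>2$. For $1<p<2$ the same paper excludes every constant ratio under the Small Set Expansion Hypothesis. For $p>2$ these results leave the best ratio anywhere between $\ga_p$ and a polynomial in $k\log N$.

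The following two theorems are our main result. They show that the answer is $\ga_p^2+O(1)$.

\begin{Theorem}\label{T1} For all $p>2$ and all integers $r\ge0$ there is an algorithm, with running time polynomial in $N$ and $p$, that has ratio
$$
\frac{\ga_p^2}{\sqrt{r+1}}+C\min\left(\sqrt p,\,(r+1)^{3/2}\right)
$$
with slack $r$. In particular, ratio $\ga_p^2+C$ is achieved with no slack.
\end{Theorem}

\begin{Theorem}\label{T2} Fix $p>2$ and $\e>0$, and let $t\ge1$ be the order of a Hadamard matrix. Given $k$, a number $\tau>0$, and a matrix $A$ of rank $k+t$, it is NP-hard to distinguish between
$$
\sigma_k(A)\le\tau\qquad\text{and}\qquad \sigma_{k+t-1}(A)\ge(1-\e)\frac{\ga_p^2}{\sqrt t}\,\tau .
$$
Hence every fixed ratio below $\ga_p^2/\sqrt t$ is NP-hard with slack $r\le t-1$. In particular, every fixed ratio below $\ga_p^2$ is NP-hard with no slack.
\end{Theorem}

Let us compare the two bounds when $p\to\infty$ and $r=o(p)$. If $r+1$ is a Hadamard order, for instance a power of two, then both are
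$$
(1+o(1))\,\frac{p}{e\sqrt{r+1}}.
$$
The same holds when $r\to\infty$, because Paley's construction gives Hadamard orders $t\ge r+1$ with $t=(1+o(1))r$. For the remaining $r$ the bounds agree within a factor $\sqrt2+o(1)$. Thus one extra dimension improves the best ratio by a factor tending to $\sqrt2$, however large $k$ is, and $\lceil p\rceil$ extra dimensions bring it down to $O(\sqrt p)$. Taking $p=\ln(nd)$, we obtain for the entrywise $\ell_\infty$ error the ratio $\ln(nd)+O(1)$ with no slack, and $O(\sqrt{\ln(nd)})$ with slack $\lceil\ln(nd)\rceil$.

The additive constant in Theorem \ref{T1} matters when $p$ is small. The next two theorems address this range. The first one gives the exact threshold, for every $p>2$, on the class of inputs from Theorem \ref{T2}.

\begin{Theorem}\label{T3} For inputs of rank $k+r+1$ there is an algorithm, with running time polynomial in $N$, $p$, and $1/\e$, that has ratio $(1+\e)\ga_p^2/\sqrt{r+1}$ with slack $r$.
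\end{Theorem}

\begin{Theorem}\label{T4} For all $p>2$ there is an algorithm, with running time polynomial in $N$, $p$, and $1/(p-2)$, that has ratio $1+C(p-2)$ on all inputs.
\end{Theorem}

By Theorems \ref{T2} and \ref{T4} the best ratio is $1+\Theta(p-2)$. It tends to one as $p$ decreases to $2$, although by \cite{BBB} it is conditionally unbounded for every $p\in(1,2)$. We do not prove that the threshold on all inputs is exactly $\ga_p^2$, nor that the term $\sqrt p$ in Theorem \ref{T1} is necessary for $r\ge p$.

The algorithm of Theorem \ref{T1} has the following form.

{\bf Rounding algorithm.} Guess $\tau\approx\sigma_k(A)$ and start from $X:=A$.

(1) Compute SVDs of $X$ under a sequence of row and column weights. If one of them separates $X$ from an optimal solution, move $X$ across the separating hyperplane and repeat.

(2) Otherwise, average these SVDs into one factorization $X=PQ^T$, together with a covariance $\Theta$ on the inner dimension.

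(3) Delete a random subspace drawn with covariance $\Theta$. If enough rank is left, restore a sketch of the deleted part.

Several ingredients come from earlier work. The closest results concern subspace approximation, where the error is the $\ell_p$ norm of the {\it Euclidean} errors of the rows. Random rounding for that problem is developed in \cite{VVYZ} and \cite{DTV}, and our lower bound is a reduction from its hardness \cite{GRSW}. Step (1) follows the round-or-cut method \cite{CFLP}. The thresholding of singular values in it is the one behind the $k$-support norm \cite{AFS} and unbiased low-rank approximation \cite{BGM}. Step (2) uses the balancing transformation of \cite{M}. In the proof of Theorem \ref{T4} we use a device from the analysis of Chebyshev greedy algorithms \cite{T}: refitting annihilates the derivative on the directions already chosen, and smoothness turns the correlation of a nearly best new direction into a decrease of the objective.

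\section{Proofs}

We write $\ga:=\ga_p$, $\rho:=p/2$, and $q:=p/(p-2)$, so that $1/\rho+1/q=1$. The Euclidean norm is $|\cdot|$, and $s_1(Z)\ge s_2(Z)\ge\dots$ are the singular values of $Z$. For a matrix $P$ with rows $P_i$ let $\|P\|_{p,2}:=(\sum_i|P_i|^p)^{1/p}$. For $n\times d$ matrices we have
\begin{equation}\label{2.1}
\|PQ^T\|_p\le\|P\|_{p,2}\|Q\|_{p,2},\qquad \|Z\|_p\le\|Z\|_F\le N\|Z\|_p .
\end{equation}
A {\it weight} is a pair $w=(a,b)$ of positive vectors $a\in\R^n$, $b\in\R^d$. Denote
$$
|x|_a^2:=\sum_ia_ix_i^2,\qquad Z^w:=\diag(a)^{1/2}Z\diag(b)^{1/2}.
$$
H\"older's inequality gives
\begin{equation}\label{2.2}
\|Z^w\|_F^2\le\|a\|_q\|b\|_q\|Z\|_p^2 .
\end{equation}
Given an accuracy $\de\in(0,1/2]$, we call $w$ {\it admissible} if $\|a\|_q\le1$, $\|b\|_q\le1$, and all entries of $a$ and $b$ are at least $\de/N$.

The first lemma collects standard facts.

\begin{Lemma}\label{L1} Let $\e_j$ be independent random signs, and let $g\in\R^t$ and $\Gamma\in\R^{m\times t}$ have independent standard Gaussian entries.

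(a) $(\E|\sum_jx_j\e_j|^p)^{1/p}\le\ga|x|$.

(b) $(\E|g|^p)^{1/p}\le\ga+2\sqrt t$.

(c) If $\Theta$ is diagonal with entries in $[0,\eta]$ and trace $M$, then with probability at least $9/10$ the operator norm of $\Gamma^T\Theta\Gamma-MI$ is at most $C(\sqrt{M\eta t}+\eta t)$.

(d) If $t\ge p$, then $(\E|x^T(I-\Gamma\Gamma^T/t)y|^p)^{1/p}\le C\sqrt{p/t}\,|x||y|$.
\end{Lemma}
\begin{proof} Part (a) is the sharp Khintchine inequality \cite{H}. The median of $|g|$ is at most $2\sqrt t$, so Gaussian isoperimetry gives $\Pr(|g|>2\sqrt t+s)\le\Pr(g_1>s)$ for $s\ge0$. This implies (b). For a unit vector $z$, Bernstein's inequality (see \cite{V}, Section 2.8) shows that $|z^T\Gamma^T\Theta\Gamma z-M|$ exceeds $C(\sqrt{M\eta s}+\eta s)$ with probability at most $2e^{-s}$. A union bound over a $1/4$-net of size $9^t$ gives (c). Part (d) is Bernstein's inequality, integrated, for the average of $t$ independent centered variables with subexponential norm at most $C|x||y|$.
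\end{proof}

The next lemma is the usual potential argument for fractional packing (compare \cite{PST}).

\begin{Lemma}\label{L2} Suppose a procedure, given an admissible weight $(a,b)$, returns nonnegative vectors $\alpha,\beta$ with $\<a,\alpha\>\le1$ and $\<b,\beta\>\le1$. Then we can make $T:=\lceil\rho N^2/\de^3\rceil$ calls so that the averages of the answers satisfy
$$
\|\bar\alpha\|_\rho\le1+C\de,\qquad\|\bar\beta\|_\rho\le1+C\de .
$$
\end{Lemma}
\begin{proof} We describe the choice of $a$. The vector $b$ is chosen simultaneously by the same rule. Keep a vector $L\in\R^n$, with all entries initially equal to $\rho N/\de^2$. Let $\nabla(L)_i:=(L_i/\|L\|_\rho)^{\rho-1}$ be the gradient of the $\ell_\rho$ norm; it has unit $\ell_q$ norm. Call the procedure with $a_i:=(1-\de)\nabla(L)_i+\de/N$ and add the answer $\alpha$ to $L$.

We have $\alpha_i\le N/\de\le\de L_i/\rho$, and therefore $\nabla(L+\alpha)\le e^\de\nabla(L)$ in every coordinate. By convexity
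$$
\|L+\alpha\|_\rho-\|L\|_\rho\le\<\nabla(L+\alpha),\alpha\>\le e^\de/(1-\de).
$$
Summing over the calls, we get $\|\bar\alpha\|_\rho\le\rho N^2/(\de^2T)+e^\de/(1-\de)\le1+C\de$.
\end{proof}

{\it Proof of Theorem \ref{T1}.} In this proof $\de:=1/p$. Let $\Theta=\diag(\theta_1,\dots,\theta_m)$, $\theta_j\ge0$, and let $\la>0$. We use the following property of the pair $(\Theta,\la)$.

{\bf C.} For every $J\subset\{1,\dots,m\}$
\begin{equation}\label{2.3}
\sum_{j\in J}\theta_j\ge\la(|J|-k-\de)+\frac1{4\la}.
\end{equation}

The right side is a tangent line to the square root, evaluated at $|J|-k-\de$. This is the origin of the factor $1/\sqrt{r+1}$. We first show that property {\bf C} survives averaging over different factorizations of one matrix.

\begin{Lemma}\label{L3} Let $\rk X=m$. For $i=1,\dots,T$ let $X=P^{(i)}(Q^{(i)})^T$ be a factorization with inner dimension $m$, and let $(\Theta^{(i)},\la_i)$ have property {\bf C}. Let $\bar\alpha$ and $\bar\beta$ be the averages of the diagonals of $P^{(i)}\Theta^{(i)}(P^{(i)})^T$ and of $Q^{(i)}\Theta^{(i)}(Q^{(i)})^T$. Then for any $\xi>0$ we can compute a factorization $X=PQ^T$ and a pair $(\Theta,\la)$ with property {\bf C} such that
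$$
\|P\Theta^{1/2}\|_{p,2}^2\le\|\bar\alpha\|_\rho+\xi,\qquad\|Q\Theta^{1/2}\|_{p,2}^2\le\|\bar\beta\|_\rho+\xi .
$$
\end{Lemma}
\begin{proof} Consider triples $(S,S',\la)$, with $S,S'$ positive semidefinite $m\times m$ matrices and $\la>0$, such that
\begin{equation}\label{2.4}
\tfrac12\tr(V^TSV+W^TS'W)\ge\la(t-k-\de)+\frac1{4\la}
\end{equation}
for all $0\le t\le m$ and all $V,W\in\R^{m\times t}$ with $V^TW=I$. The set of these triples is convex, since $1/\la$ is convex. It is preserved when $S$ and $S'$ increase. It is also preserved by the map $(S,S')\mapsto(LSL^T,L^{-T}S'L^{-1})$ for invertible $L$.

We claim that $(\Theta,\Theta,\la)$ satisfies (\ref{2.4}) if and only if $(\Theta,\la)$ has property {\bf C}. In one direction, let $V=W$ consist of coordinate vectors. In the other direction, let $\Pi_s$ be the coordinate projection onto $\{j:\theta_j>s\}$, and let $c(s)$ be its corank. The matrix $V^T\Pi_sW=I-V^T(I-\Pi_s)W$ is the identity on a subspace of dimension at least $t-c(s)$. So its nuclear norm is at least $(t-c(s))_+$, and hence
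$$
\tfrac12(\|\Pi_sV\|_F^2+\|\Pi_sW\|_F^2)\ge(t-c(s))_+ .
$$
We integrate over $s>0$ and use $\Theta=\int_0^\infty\Pi_s\,ds$. The left side of (\ref{2.4}) is then at least the sum of the $t$ smallest $\theta_j$, which proves the claim.

Write $P^{(i)}=P^{(1)}L_i$ and $Q^{(i)}=Q^{(1)}L_i^{-T}$. Let $(S,S',\la)$ be the average of the triples $(L_i\Theta^{(i)}L_i^T,\,L_i^{-T}\Theta^{(i)}L_i^{-1},\,\la_i)$. It satisfies (\ref{2.4}), and the diagonals of $P^{(1)}S(P^{(1)})^T$ and $Q^{(1)}S'(Q^{(1)})^T$ are $\bar\alpha$ and $\bar\beta$. Add to $S$ and $S'$ a positive multiple of $I$, so small that the $\ell_\rho$ norms of these diagonals grow by at most $\xi$. Now diagonalize
$$
S^{1/2}S'S^{1/2}=O\Theta^2O^T,\qquad L:=S^{1/2}O\Theta^{-1/2},
$$
with $O$ orthogonal. Then $S=L\Theta L^T$ and $S'=L^{-T}\Theta L^{-1}$, so $(\Theta,\la)$ has property {\bf C}. It remains to put $P:=P^{(1)}L$ and $Q:=Q^{(1)}L^{-T}$.
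\end{proof}

The following lemma carries out steps (1) and (2). It is essential that it loses only a factor $1+C/p$.

\begin{Lemma}\label{L4} Given $\tau\ge\sigma_k(A)$, $\tau>0$, we can find in polynomial time a matrix $X$ with $\|A-X\|_p\le2\tau$ for which one of the following holds. Either $\rk X\le k$, or we also find a factorization $X=PQ^T$ and a pair $(\Theta,\la)$ with property {\bf C} such that
\begin{equation}\label{2.5}
\|P\Theta^{1/2}\|_{p,2}^2\le(1+C\de)\tau,\qquad\|Q\Theta^{1/2}\|_{p,2}^2\le(1+C\de)\tau .
\end{equation}
\end{Lemma}
\begin{proof} Let $B$ attain the minimum in (\ref{1.1}), and put $\zeta:=\de^{3/2}\tau/(6\sqrt N)$. A {\it cut} at $X$ is a matrix $F\ne0$ with $\<F,X-B\>\ge\zeta\|F\|_F$. Given a cut, we replace $X$ by $X-\zeta F/\|F\|_F$. This decreases $\|X-B\|_F^2$ by at least $\zeta^2$. We start from $X=A$, where $\|X-B\|_F\le N\tau$, so at most $36N^3/\de^3$ cuts can occur. It suffices to show that at any $X$ we can either finish or find a cut.

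If $\|X-A\|_p>2\tau$, let $F$ be the norming functional of $X-A$ in $\ell_p$. Then $\|F\|_F\le1$ and $\<F,X-B\>\ge\|X-A\|_p-\|A-B\|_p\ge\tau$, so $F$ is a cut. Assume now that $\|X-A\|_p\le2\tau$ and $m:=\rk X>k$.

For an admissible weight $w$ compute the SVD $X^w=U\diag(s_j)V^T$, where $s_1,\dots,s_m>0$. Since $m>k+\de$, there is $\mu>0$ such that
$$
y_j:=\min(s_j/\mu,1)\quad\text{satisfy}\quad\sum_{j=1}^my_j=k+\de .
$$
Denote $h:=\sum_jy_j(1-y_j)$. We have $h>0$ because $k+\de$ is not an integer. Consider two cases.

{\it Case 1: $\mu^2h>(1+\de)\tau^2$.} Denote
$$
G:=U\diag(\mu(1-y_j))V^T,\quad Z:=(A-X)^w,\quad\Delta:=(X-B)^w,\quad D:=\mu^2(h+\de).
$$
The matrix $X^w+G$ has $m$ singular values that are at least $\mu$, and $\rk B^w\le k$. The Eckart--Young theorem gives $\|\Delta+G\|_F^2\ge(m-k)\mu^2$. Also, $\|G\|_F^2=\mu^2(m-k-\de-h)$. Therefore
$$
\|\Delta\|_F^2+2\<G,\Delta\>\ge D .
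$$
On the other hand, by (\ref{2.2})
$$
\|\Delta\|_F^2+2\<Z,\Delta\>\le\|(A-B)^w\|_F^2\le\tau^2 .
$$
Subtracting, and using $D>(1+\de)\tau^2$, we obtain for $F:=(G-Z)^w$
$$
\<F,X-B\>=\<G-Z,\Delta\>\ge(D-\tau^2)/2\ge\de D/3 .
$$
All entries of $w$ are at most one, so $\|F\|_F\le\mu\sqrt m+2\tau\le2\sqrt{ND/\de}$. Thus $F$ is a cut, and it was computed without knowing $B$.

{\it Case 2: $\mu^2h\le(1+\de)\tau^2$.} Define
$$
P:=\diag(a)^{-1/2}U\diag(s_j)^{1/2},\qquad Q:=\diag(b)^{-1/2}V\diag(s_j)^{1/2},
$$
$$
\theta_j:=(1-y_j)/\sqrt h,\qquad\la:=1/(2\sqrt h).
$$
Then $X=PQ^T$. For every $J$
$$
h\le\sum_{j\in J}(1-y_j)+\sum_{j\notin J}y_j=2\sum_{j\in J}(1-y_j)-(|J|-k-\de).
$$
After division by $2\sqrt h$ this is (\ref{2.3}). The diagonals $\alpha$ and $\beta$ of $P\Theta P^T$ and $Q\Theta Q^T$ satisfy
$$
\<a,\alpha\>=\<b,\beta\>=\sum_j\theta_js_j=\mu\sqrt h\le(1+\de)\tau .
$$

We run Lemma \ref{L2} with these $\alpha,\beta$ divided by $(1+\de)\tau$. If some call falls into Case 1, we have a cut. Otherwise Lemma \ref{L3} with $\xi=\de\tau$ gives (\ref{2.5}).
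\end{proof}

We turn to step (3). Denote
$$
R:=\sqrt{r+1},\qquad\Lambda:=\min(\sqrt p,R^3).
$$

\begin{Lemma}\label{L5} Let $X=PQ^T$, let $(\Theta,\la)$ have property {\bf C}, and suppose that $\|P\Theta^{1/2}\|_{p,2}\le1$ and $\|Q\Theta^{1/2}\|_{p,2}\le1$. Then in polynomial time, with probability at least $1/5$, we can find $\hat B$ of rank at most $k+r$ with
$$
\|X-\hat B\|_p\le\ga^2/R+C\Lambda .
$$
\end{Lemma}
\begin{proof} We begin with a general construction. For a threshold $\eta>0$ let
$$
J:=\{j:\theta_j<\eta\},\qquad M:=\sum_{j\in J}\theta_j .
$$
Let $\Pi_1$ be the coordinate projection onto the complement of $J$, and let $\Theta_J:=(I-\Pi_1)\Theta$. Since $\Pi_1\preceq\Theta/\eta$,
\begin{equation}\label{2.6}
\|P\Pi_1\|_{p,2}^2\le1/\eta,\qquad\|Q\Pi_1\|_{p,2}^2\le1/\eta .
\end{equation}
Let $t\ge1$ be an integer with $\eta t\le c_0M$, where $c_0$ is a small absolute constant. Put $G:=\Theta_J^{1/2}\Gamma$ with a Gaussian $m\times t$ matrix $\Gamma$, and let $\Pi_0$ be the orthogonal projection onto the range of $G$. By Lemma \ref{L1}(c), with probability at least $9/10$ the rank of $\Pi_0$ is $t$ and
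$$
\Pi_0\preceq\big(1+C\sqrt{\eta t/M}\big)\,GG^T/M .
$$
By Lemma \ref{L1}(b), $\E\|PG\|_{p,2}^p\le(\ga+2\sqrt t)^p$, and the same holds for $Q$. We apply Markov's inequality with factor $4$ to both. With probability at least $2/5$,
\begin{equation}\label{2.7}
\max(\|P\Pi_0\|_{p,2}^2,\|Q\Pi_0\|_{p,2}^2)\le16^{1/p}\,\frac{(\ga+2\sqrt t)^2}{M}\Big(1+C\sqrt{\frac{\eta t}M}\Big).
\end{equation}
For $t\le0$ we put $\Pi_0:=0$. In both cases $\Pi:=\Pi_0+\Pi_1$ is an orthogonal projection and
\begin{equation}\label{2.8}
\rk P(I-\Pi)Q^T\le|J|-t .
\end{equation}

{\it A bound for all $\la$.} We show how to get rank at most $k$ and error at most
\begin{equation}\label{2.9}
C_1(\la p+\sqrt p).
\end{equation}
Let $\ell:=\lfloor1/(8\la^2)\rfloor$ if this number is at least $p$, and let $\ell:=0$ otherwise. Take $\eta:=c_0\la/2$ and $t:=|J|-k+\ell$. If $t\ge1$, then (\ref{2.3}) gives
$$
M\ge\la(t-\ell-\de)+\frac1{4\la}\ge\frac{\la t}2+\frac1{8\la}.
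$$
In particular, $\eta t\le c_0M$. From (\ref{2.6}) and (\ref{2.7}) we get, for either sign of $t$,
$$
\|P\Pi\|_{p,2}\|Q\Pi\|_{p,2}\le C(\la p+1/\la).
$$
If $\ell=0$, then $1/\la\le C\sqrt p$, and $\hat B:=P(I-\Pi)Q^T$ satisfies (\ref{2.9}) by (\ref{2.1}). If $\ell\ge p$, then $\la p\le1/\la$ and $\ell\ge1/(16\la^2)$. We take a new Gaussian $m\times\ell$ matrix $\Gamma'$ and put
$$
\hat B:=P(I-\Pi)Q^T+\ell^{-1}P\Pi\,\Gamma'(\Gamma')^T\,\Pi Q^T .
$$
By (\ref{2.8}) its rank is at most $k$. We apply Lemma \ref{L1}(d) to each entry of $X-\hat B$. With conditional probability at least $1/2$,
$$
\|X-\hat B\|_p\le C\sqrt{p/\ell}\,\|P\Pi\|_{p,2}\|Q\Pi\|_{p,2}\le C\sqrt p .
$$
This proves (\ref{2.9}).

{\it Small $\la$.} Let $K:=6C_1$ and suppose that $1/\la\ge K\min(R,\sqrt p)$. If $R\ge\sqrt p$, then (\ref{2.9}) is at most $C\sqrt p=C\Lambda$. If $R<\sqrt p$, we use $\sqrt p\le p/(KR)+KR$ and $\ga^2\ge p/3$. Then (\ref{2.9}) is at most
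$$
\frac{2C_1p}{KR}+C_1KR\le\frac{\ga^2}R+C\Lambda .
$$

{\it Large $\la$.} Now let $1/\la<K\min(R,\sqrt p)$, so that $1/\la<K\Lambda$. Take
$$
\eta:=c_1/\Lambda,\qquad t:=|J|-k-r,\qquad\hat B:=P(I-\Pi)Q^T,
$$
where the absolute constant $c_1\le c_0/(2K)$ is chosen below. By (\ref{2.8}), $\rk\hat B\le k+r$. By (\ref{2.6}), $\|P\Pi_1Q^T\|_p\le\Lambda/c_1$. It remains to bound $\|P\Pi_0Q^T\|_p$ for $t\ge1$. Property {\bf C} gives $M\ge\la(t+r-\de)+1/(4\la)$, and hence
\begin{equation}\label{2.10}
M\ge\la t/2,\qquad M\ge\sqrt{t+r-\de}\ge(1-1/p)\sqrt{t+r}.
\end{equation}
In particular, $\eta t\le c_0M$.

For $t=1$ we use a vector $\e$ of random signs in place of $\Gamma$. Then $z:=\Theta_J^{1/2}\e$ has $|z|^2=M$ exactly, and $\Pi_0=zz^T/M$. By Lemma \ref{L1}(a) and Markov's inequality, with probability at least $1/2$,
$$
\|P\Pi_0Q^T\|_p=\|Pz\|_p\|Qz\|_p/M\le16^{1/p}\ga^2/M\le\ga^2/R+C .
$$

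For $t\ge2$ denote $\kappa:=t/(t+r)$. We have $R^{-2}\le\kappa\le1$. The inequality $1-\sqrt x\ge(1-x)/2$ with $x=(r+1)/(t+r)$ gives
$$
\frac1{\sqrt{t+r}}\le\frac1R-\frac\kappa{4R}.
$$
By (\ref{2.10}), $\sqrt t/M\le2\sqrt\kappa$, $M\ge R/2$, and $t/M\le2K\Lambda$. Expanding (\ref{2.7}), we obtain
\begin{equation}\label{2.11}
\|P\Pi_0Q^T\|_p\le\frac{\ga^2}R-\frac{\ga^2\kappa}{4R}+C_2\ga\sqrt\kappa+C_2\ga^2\sqrt{\frac{\kappa\eta}R}+C\Lambda,
\end{equation}
where $C_2$ does not depend on $c_1$. We show that the third and the fourth terms are each at most $\ga^2\kappa/(8R)+C\Lambda$.

The third term is at most $C_2\sqrt p$, and it is also at most $\ga^2\kappa/(8R)+2C_2^2R$. This suffices, because $\min(\sqrt p,R)\le\Lambda$. If $\Lambda=\sqrt p$, the fourth term is at most $\ga^2\kappa/(8R)+2C_2^2\ga^2\eta$, and $\ga^2\eta\le c_1\Lambda$. If $\Lambda=R^3$, then $\eta\le c_1\kappa/R$, and the fourth term is at most $C_2\sqrt{c_1}\,\ga^2\kappa/R$. We choose $c_1$ so that $C_2\sqrt{c_1}\le1/8$. Thus (\ref{2.11}) is at most $\ga^2/R+C\Lambda$, which proves the lemma.
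\end{proof}

Let $\tau_0$ be the Frobenius error of the rank-$k$ truncated SVD of $A$. If $\tau_0=0$, we output $A$. Otherwise, by (\ref{2.1}), $\sigma_k(A)\le\tau_0\le N\sigma_k(A)$. So one of the numbers $\tau=(1+\de)^{-i}\tau_0$, $0\le i\le\lceil2p\ln N\rceil$, lies between $\sigma_k(A)$ and $(1+\de)\sigma_k(A)$.

For each of these numbers we run Lemma \ref{L4}, and we abandon the run if it exceeds the bound on the number of cuts. If $\rk X\le k$, we record $X$. Otherwise we rescale by (\ref{2.5}) and run Lemma \ref{L5} a constant number of times. Among all matrices of rank at most $k+r$ so obtained we output the one closest to $A$. For the right $\tau$, with probability at least $9/10$, the error is at most
$$
2\tau+(1+C/p)\,\tau\,(\ga^2/R+C\Lambda)\le(\ga^2/R+C\Lambda)\,\sigma_k(A),
$$
where we used $\ga^2\le p$ and $\Lambda\ge1$. Theorem \ref{T1} is proved.

\medskip
{\it Proof of Theorem \ref{T2}.} For $P\in\R^{n\times m}$ denote $\omega(P):=\min_{|z|=1}\|Pz\|_p$. This is the value of the subspace approximation problem for hyperplanes. We use the following result of \cite{GRSW}: for fixed $p>2$ and $\e'>0$, given $P$ and $s>0$, it is NP-hard to distinguish between $\omega(P)\le s$ and $\omega(P)\ge(1-\e')\ga s$. We may assume that $P$ has full column rank, since otherwise $\omega:=\omega(P)=0$.

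Let $H$ be a Hadamard matrix of order $t$, and define
$$
A:=H\otimes PP^T,\qquad k:=t(m-1).
$$
Then $\rk A=tm=k+t$. We prove that
\begin{equation}\label{2.12}
\sigma_k(A)\le t^{2/p}\omega^2,\qquad\sigma_{k+t-1}(A)\ge t^{2/p-1/2}\omega^2 .
\end{equation}
The theorem follows by taking $\e'$ small and $\tau$ a rational number slightly above $t^{2/p}s^2$.

Let the unit vector $z$ attain $\omega$. The matrix $H\otimes P(I-zz^T)P^T$ has rank $k$. It differs from $A$ by $H\otimes(Pz)(Pz)^T$, which has norm $t^{2/p}\omega^2$. This is the first inequality.

For the second one write $A=\hat P\hat H\hat P^T$, where $\hat P:=I_t\otimes P$ and $\hat H:=H\otimes I_m$. For $x=(x_1,\dots,x_t)\in\R^{tm}$ we have $|\hat Hx|=\sqrt t\,|x|$ and
$$
\|\hat Px\|_p\ge\omega\Big(\sum_{l=1}^t|x_l|^p\Big)^{1/p}\ge\hat\omega|x|,\qquad\hat\omega:=t^{1/p-1/2}\omega .
$$
Let $\rk B\le tm-1$. We argue as in the Krein--Krasnosel'skii--Milman theorem on widths (see \cite{P}, Chapter II). For a unit vector $x$ let $f(x)$ be the norming functional of $\hat Px$ in $\ell_p$. The map $x\mapsto Bf(x)$ is odd and continuous on the unit sphere of $\R^{tm}$, and its values lie in a space of dimension at most $tm-1$. By the Borsuk--Ulam theorem $Bf=0$ for some $f=f(x)$. For this $f$
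$$
|\hat P^Tf|\ge\<f,\hat Px\>=\|\hat Px\|_p\ge\hat\omega .
$$
Since $f$ has unit norm in the dual of $\ell_p$, H\"older's inequality in each row gives
$$
\|A-B\|_p\ge\|(A-B)f\|_p=\|\hat P\hat H\hat P^Tf\|_p\ge\hat\omega\sqrt t\,|\hat P^Tf|\ge\sqrt t\,\hat\omega^2 .
$$
This proves (\ref{2.12}) and Theorem \ref{T2}.

\medskip
Theorems \ref{T3} and \ref{T4} rest on the following lemma. Its first part is an algorithmic form of the classical factorization of bilinear forms through weighted Euclidean spaces (compare \cite{N} and \cite{BGG}). We need it for subspaces, so we include a proof.

\begin{Lemma}\label{L6} The following can be done in expected time polynomial in $N$, $p$, and $1/\de$.

(a) Given a nonzero bilinear form $\phi$ on a product of subspaces of $\R^n$ and $\R^d$, find $u,v$ in these subspaces with $\|u\|_p=\|v\|_p=1$, and an admissible weight, such that for all $x,y$ in the subspaces
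$$
|\phi(x,y)|\le(1+C\de)\ga^2\phi(u,v)\,|x|_a|y|_b .
$$

(b) Given $X$ of rank $m\ge1$, find $\la>0$, an admissible weight $w$, and $u,v$ in the column and row spaces of $X$ with $\|u\|_p=\|v\|_p=1$, such that
$$
\rk(X-\la uv^T)=m-1,\qquad\la\le(1+C\de)\ga^2s_m(X^w).
$$
\end{Lemma}
\begin{proof} (a) Let $\nu(w)$ be the maximum of $\phi(x,y)$ over $|x|_a=|y|_b=1$. It is found by an SVD. We run Lemma \ref{L2}, answering each call with the coordinatewise squares of a maximizing pair $x_i,y_i$. Let $w$ be the queried weight with the least value $\nu:=\nu(w)$. With common random signs put
$$
u:=T^{-1/2}\sum_{i=1}^T\e_ix_i,\qquad v:=T^{-1/2}\sum_{i=1}^T\e_iy_i .
$$
Then $\E\phi(u,v)\ge\nu$. By Lemmas \ref{L1}(a) and \ref{L2} and H\"older's inequality, $\E\|u\|_p\|v\|_p\le\beta:=(1+C\de)\ga^2$. Thus
$$
\Xi:=\phi(u,v)/\nu-(1-\de)\|u\|_p\|v\|_p/\beta
$$
has mean at least $\de$. Since $|x_i|^2,|y_i|^2\le N/\de$, we also have $\Xi\le|u||v|\le TN/\de$. So $\Xi>0$ with probability at least $\de^2/(TN)$. We sample until this happens and normalize $u$ and $v$.

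(b) Apply (a) to $\phi(x,y):=y^TX^+x$ on the column and row spaces of $X$, where $X^+$ is the pseudoinverse. This form is characterized by $\phi(Xx',X^Ty')=(y')^TXx'$, which shows that $\nu(w)=1/s_m(X^w)$. Put $\la:=1/\phi(u,v)$. The matrix $X-\la uv^T$ annihilates the kernel of $X$ and also the vector $X^+u$. Hence its rank is $m-1$.
\end{proof}

{\it Proof of Theorem \ref{T3}.} Apply Lemma \ref{L6}(b) to $A$, with $m=k+r+1$ and $\de=c\min(\e,1)$. By (\ref{2.2}) and the Eckart--Young theorem
$$
\sigma_k(A)^2\ge\sum_{j>k}s_j(A^w)^2\ge(r+1)s_m(A^w)^2 .
$$
Therefore the matrix $A-\la uv^T$, which has rank $k+r$, has error
$$
\la\le(1+\e)\ga^2\sigma_k(A)/\sqrt{r+1}.
$$
Theorem \ref{T3} is proved.

\medskip
{\it Proof of Theorem \ref{T4}.} In this proof $\de:=p-2$, so $\ga^2\le1+\de$. By Theorem \ref{T1} we may assume that $\de$ is smaller than any given absolute constant. We may also assume $k\ge1$. For $\|x\|_p=1$ let $x^*$ be the norming functional of $x$. We use the standard smoothness and convexity inequalities in $\ell_p$ (for the second one see \cite{L}, Lemma 4.2):
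\begin{equation}\label{2.13}
\|x+y\|_p^2\le1+2\<x^*,y\>+(p-1)\|y\|_p^2,
\end{equation}
\begin{equation}\label{2.14}
\|x+y\|_p^p\ge1+p\<x^*,y\>+c_p\|y\|_p^p,\qquad c_p:=\frac1{2^{p-1}-1}\ge1-C\de .
\end{equation}

We keep a matrix $X$ of rank at most $k$, starting from the truncated SVD. By (\ref{2.1}) its error is at most $N\sigma_k(A)$. Let $\zeta:=(\de/N)^{10}$. Each iteration either multiplies $\|A-X\|_p^2$ by at most $1-\zeta^2/2$ or stops. Hence the number of iterations is polynomial. To describe an iteration, we normalize $\|A-X\|_p=1$ and denote $F:=(A-X)^*$.

{\it Refitting.} Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the column and row spaces of $X$. If $\|\Pi F\|_F\ge\zeta$, we replace $X$ by $X+\Pi F/2$. The rank does not grow, and by (\ref{2.13}) the squared error becomes at most $1-\zeta^2/2$. We act in the same way if $\|F\Pi'\|_F\ge\zeta$. Otherwise $F_0:=(I-\Pi)F(I-\Pi')$ satisfies $\|F-F_0\|_F\le2\zeta$, and so for all $Z$
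\begin{equation}\label{2.15}
|\<F-F_0,Z\>|\le2\zeta N\|Z\|_p .
\end{equation}

{\it Selection.} Some entry of $F$ has modulus at least $1/(nd)\ge4/N^2$, so some entry of $F_0$ has modulus at least $2/N^2$. Lemma \ref{L6}(a) for the form $x^TF_0y$ on $\R^n\times\R^d$ gives $u$, $v$, and $w=(a,b)$ such that, with $\mu:=u^TF_0v$,
\begin{equation}\label{2.16}
|x^TF_0y|\le(1+C\de)\mu|x|_a|y|_b .
\end{equation}
It follows from (\ref{2.16}) and (\ref{2.15}) that $N^{-2}\le\mu\le2$. If $\rk X=k$, Lemma \ref{L6}(b) gives $\la$, $u'$, $v'$, and $w'$ with
\begin{equation}\label{2.17}
\rk(X-\la u'v'^T)=k-1,\qquad\la\le(1+C\de)s_k(X^{w'}).
\end{equation}
If $\rk X<k$, we put $\la:=0$.

{\it Improvement.} Suppose that $\mu>(1+C_3\de)\la$, where $C_3$ is a large absolute constant. Let $\la>0$, and put $\tilde u:=u-\<(u')^*,u\>u'$. Then $\<(u')^*,\tilde u\>=0$, and the homogeneous form of (\ref{2.14}) gives $c_p\|\tilde u\|_p^p\le\|u\|_p^p=1$. Thus $\|\tilde u\|_p\le1+C\de$. The norming functional of $u'v^T$ is $(u')^*(v^*)^T$, and it annihilates $\tilde uv'^T$. By (\ref{2.13})
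$$
\|u'v^T+\tilde uv'^T\|_p^2\le2+C\de .
$$
Take $s:=\de^2/N^2$ and
$$
\Delta:=s\sqrt\la\,(u'v^T+\tilde uv'^T)+s^2\tilde uv^T .
$$
The matrix
$$
X+\Delta=(X-\la u'v'^T)+(\sqrt\la\,u'+s\tilde u)(\sqrt\la\,v'+sv)^T
$$
has rank at most $k$. If $\la=0$, the same is true for $\Delta:=s^2uv^T$. Since $F_0$ annihilates the column and row spaces of $X$, in both cases
$$
\<F_0,\Delta\>=s^2\mu,\qquad\|\Delta\|_p^2\le2(1+C\de)\la s^2+Cs^3 .
$$
For $C_3$ large and $\de$ small, (\ref{2.13}) and (\ref{2.15}) give
$$
\|A-X-\Delta\|_p^2\le1-2\de\mu s^2+Cs^3+C\zeta N\le1-\de^5/N^6 .
$$
We replace $X$ by $X+\Delta$.

{\it Stopping.} If $\mu\le(1+C_3\de)\la$, we output $X$. In this case $\rk X=k$. Let $\bar w=(\bar a,\bar b)$ be the coordinatewise maximum of $w$ and $w'$. Then $\|\bar a\|_q\|\bar b\|_q\le4^{1/q}\le1+C\de$, and both (\ref{2.16}) and (\ref{2.17}) remain true for $\bar w$. Denote
$$
G:=\diag(\bar a)^{-1/2}F_0\diag(\bar b)^{-1/2},\qquad Y:=X^{\bar w}.
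$$
We have $G^TY=0$, $YG^T=0$, and $s_1(G)\le\kappa s_k(Y)$ with $\kappa=1+C\de$. Thus $Y$ is a best rank-$k$ approximation of $Y+G/\kappa$ in the Frobenius norm.

Let $B$ attain the minimum in (\ref{1.1}), and denote $\Delta:=B-X$ and $x:=\|\Delta\|_p\le2$. Then $\|G/\kappa-\Delta^{\bar w}\|_F^2\ge\|G/\kappa\|_F^2$. Together with (\ref{2.2}) this gives
$$
\<F_0,\Delta\>=\<G,\Delta^{\bar w}\>\le\frac\kappa2\|\Delta^{\bar w}\|_F^2\le\frac{x^2}2+C\de .
$$
By (\ref{2.15}) the same bound holds for $\<F,\Delta\>$. Young's inequality gives $px^2/2\le x^p+\de/2$. Hence, by (\ref{2.14}),
$$
\sigma_k(A)^p=\|A-X-\Delta\|_p^p\ge1-px^2/2+c_px^p-C\de\ge1-C\de .
$$
Thus $\|A-X\|_p\le(1+C\de)\sigma_k(A)$, and Theorem \ref{T4} is proved.

\end{document}
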